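# Least squares aggregation under finite variance: the exact risk and a logarithmic loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex aggregation of $M$ functions bounded by $L$, from $N$ random-design observations whose errors are independent of the design and have variance at most $\sigma^2$. The constants $L,\sigma$ are fixed, $M/\sqrt N\to\infty$ and $\ln M=o(N)$. When the regression function is itself an admissible combination, the worst-case risk of least squares is asymptotically $\min\{\sigma^2M/N,\ L\sigma\sqrt{2\ln M/N}\}$. Up to a constant, the same lower bound holds for every method that sees the responses only through the empirical quadratic risk. Clipping the responses attains the minimax risk $L\sigma\sqrt{2\ln(M/\sqrt N)/N}$, which is smaller by a factor of order $\sqrt{\ln N/\ln\ln N}$ when $M\asymp\sqrt{N\ln N}$. The loss disappears when $E\{e^2\ln(1+|e|)\}$ is bounded, and no smaller power of the logarithm suffices.

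*Key words and phrases.* Functional aggregation, stochastic counterpart, heavy tails, lower bounds, polytopes.

## 1. Introduction

Suppose that a regression function $f$ on $\mathbf R^d$ is observed at $N$ random points,
$$y_t=f(x_t)+e_t,\qquad t=1,\dots,N.\tag{1}$$
The $x_t$ are independent with a common unknown distribution $\mu$. The errors are independent of one another and of the points, and
$$E\{e_t\}=0,\qquad E\{e_t^2\}\le\sigma^2.\tag{2}$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$.

AGGREGATION PROBLEM. We are given functions $f_1,\dots,f_M$ and a convex compact subset $\Lambda$ of the unit $\ell_1$-ball of $\mathbf R^M$, and we know that $|f|,|f_i|\le L$. Put $f_\lambda=\sum_i\lambda_if_i$ and $\psi^*=\min_{\lambda\in\Lambda}\|f_\lambda-f\|^2$. The goal is an estimator $\hat f$ with small *risk* $E\|\hat f-f\|^2-\psi^*$.

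We call the problem *well specified* if $\psi^*=0$. The *worst-case risk* of a method is the supremum of its risk over all well-specified problems, including all error laws that satisfy (2).

This setting is due to Juditsky and Nemirovski [10]. They analyzed the *stochastic counterpart* (SC) method, that is, the least squares estimator $f_{\hat\lambda}$ with
$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\ \frac1N\sum_{t=1}^N\bigl(y_t-f_\lambda(x_t)\bigr)^2,\tag{3}$$
and bounded its risk by $8\sqrt{2e\ln M}\,L(2L+\sigma)N^{-1/2}$. Tsybakov [16] found that for Gaussian errors and $M>\sqrt N$ the optimal rate is $\sqrt{\ln(eM/\sqrt N)/N}$.

For some time the best general bound for (3) was $\min\{M/N,\sqrt{\ln M/N}\}$ (see [11] and the account in [12]). It exceeds the optimal rate when $M$ is a little larger than $\sqrt N$. The gap was closed by Lecué and Mendelson [13] for orthogonal systems, and by Lecué [12] for arbitrary bounded systems and bounded responses. Bellec [1] closed it for Gaussian errors with a fixed design, and for sub-Gaussian data.

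We show that under the original assumption (2) the gap is real. Throughout the paper $L,\sigma>0$ are fixed, $N\to\infty$, and $M=M_N$ satisfies
$$\ell:=\ln(M/\sqrt N)\to\infty,\qquad \ln M=o(N).\tag{4}$$
Set
$$\phi_N(s)=\min\Bigl\{\frac{s^2M}{N},\ Ls\sqrt{\frac{2\ln M}{N}}\Bigr\},\qquad \delta_N=L\sigma\sqrt{\frac{2\ell}{N}}.\tag{5}$$

**THEOREM 1.1.** *Under (4), the worst-case risk of the SC method is $(1+o(1))\phi_N(\sigma)$, whichever minimizer is taken in (3).*

No penalty removes this loss. Call a method *quadratic* if it uses the responses only through the sums
$$\sum_ty_tf_i(x_t),\quad i=1,\dots,M,\qquad\text{and}\qquad\sum_ty_t^2.\tag{6}$$
Given the design, these sums determine the objective in (3). A quadratic method may also use the design points, $\mu$, the error law and independent randomization, and it may return any function. Examples are penalized least squares, the Lasso, the square-root Lasso, the Dantzig selector and exponential weighting of the empirical risk, with any tuning computed from (6). Sample splitting and stochastic approximation are not covered.

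**THEOREM 1.2.** *Assume (4), and let $\Lambda$ be the $\ell_1$-ball or the standard simplex. For all large $N$ there are $\mu$, $f_1,\dots,f_M$ and i.i.d. symmetric errors satisfying (2) such that every quadratic method has*
$$\sup_{f=f_\lambda,\ \lambda\in\Lambda}E\|\hat f-f\|^2\ge\kappa\,\phi_N(\sigma),$$
*where $\kappa>0$ is an absolute constant.*

A small change to (3) does remove the loss. The *clipped* SC method solves (3) after projecting each $y_t$ onto $[-LT,LT]$, where
$$T=\omega^{1/2}(N/\ell)^{1/4},\qquad\omega=\min\{\ell,\ \ln(N/\ell)\}.\tag{7}$$

**THEOREM 1.3.** *Under (4), uniformly over all aggregation problems, the risk of the clipped SC method is at most $(2+o(1))L\sqrt{2(\sigma^2+\psi^*)\ell/N}$. Its worst-case risk over well-specified problems is $(1+o(1))\delta_N$. No method has worst-case risk below $(1-o(1))\delta_N$.*

Thus every quadratic method misses the optimal rate when $\sqrt N\ll M\le N^{1/2+o(1)}$. For $M\asymp\sqrt{N\ln N}$ it loses a factor of order at least $\sqrt{\ln N/\ln\ln N}$. For $M=N^\alpha$ with $\alpha>1/2$, the SC method has the optimal rate but loses the factor $\sqrt{\alpha/(\alpha-1/2)}$.

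Our last result says how much more than (2) least squares needs. Fix $\beta\ge0$ and require in addition that
$$E\{e_t^2\ln^\beta(1+|e_t|/L)\}\le A,\tag{8}$$
where the constant $A$ is large enough for $\mathscr N(0,\sigma^2)$ errors to qualify.

**THEOREM 1.4.** *Assume (4), and restrict the worst case to errors satisfying (2) and (8).*

(i) *If $\beta\ge1$, the SC method has worst-case risk $(1+o(1))\delta_N$ and is asymptotically minimax.*

(ii) *If $\beta<1$, the smallest worst-case risk of a quadratic method is of order $\delta_N+\phi_N(\sigma(\ln N)^{-\beta/2})$, with constants depending on $L,\sigma,A,\beta$. The SC method attains this order.*

(iii) *If $\beta<1$ and $M=\lceil\sqrt N\ln N\rceil$, there is a single admissible error law, not depending on $N$, under which the worst-case risk of the SC method divided by $\delta_N$ is unbounded.*

The closest negative results are those of Han and Wellner [8], who showed that heavy-tailed errors can slow down least squares over nonparametric classes. With two moments, their obstruction is a squared error of order $N^{-1/2}$. This lies below Tsybakov's rate and so does not separate least squares from optimal aggregation. On the positive side, the order $\delta_N$ can be reached under (2) by applying a robust selection procedure such as that of [14] to an exponentially large grid of weights. Theorem 1.3 reaches it by a convex program, with the exact constant. For orthogonal Gaussian models this constant goes back to Donoho and Johnstone [5].

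The paper is organized as follows. Section 2 contains the upper bounds, and Section 3 the lower bound for arbitrary methods. In Section 4 we construct the polytope behind our examples. Section 5 proves the lower bounds of Theorems 1.1 and 1.2, and Section 6 proves Theorem 1.4.

By rescaling we take $L=1$ from now on, and we put $u=\sqrt{\ell/N}$. Then $u\to0$, $\omega\to\infty$, $T^2=\omega/u$, $\ln\omega=o(\ell)$, and $\omega^pu\to0$ for every $p$. The letter $C$ denotes constants depending only on $\sigma,A,\beta$, and the $\kappa_i$ are positive absolute constants. We write $|\cdot|_p$ for the $\ell_p$-norm. Finite design spaces are regarded as subsets of $\mathbf R^d$, and $N$ is always assumed large.

## 2. Upper bounds: the stochastic counterpart and its clipped version

Let $g=f_{\lambda^*}$ be a best approximation of $f$ with $\lambda^*\in\Lambda$. Let $\mathscr H=\{f_\lambda-g:|\lambda|_1\le1\}$, so that $|h|\le2$ for $h\in\mathscr H$. For a function $\varphi(x,e)$ put $P_N\varphi=N^{-1}\sum_t\varphi(x_t,e_t)$ and $P\varphi=E\{P_N\varphi\}$. For a random process $X$ on $\mathscr H$ we write
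$$X(h)\preceq\alpha\|h\|^2+b\qquad\text{if}\qquad E\sup_{h\in\mathscr H}\{X(h)-\alpha\|h\|^2\}\le b.$$
Such relations can be added and integrated. All $o(\cdot)$ terms in this section are deterministic and uniform over problems.

We use Maurey's sampling [15], as in [10, 12]. Every $f_\lambda$ with $|\lambda|_1\le1$ is a convex combination of the functions $\pm f_i$. Given $h=f_\lambda-g$, draw $K$ of these functions independently according to the weights, average them and subtract $g$. Call the result $h_K$, and let $E'$ be the expectation over the draw. At every point,
$$E'h_K=h,\qquad E'(h_K-h)^2\le1/K,\qquad E'(h_K-h)^4\le4/K^2.\tag{9}$$
All possible values of $h_K$ lie in a set $\mathscr H_K$ of cardinality at most $\binom{2M+K-1}{K}$. Since $M=\exp(\ell)\sqrt\ell/u$,
$$\ln|\mathscr H_K|\le K\ln\Bigl(3+\frac{6M}K\Bigr)\le K\Bigl[\ell+\tfrac12\ln\ell+\ln\Bigl(3+\frac6{Ku}\Bigr)\Bigr].\tag{10}$$

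**LEMMA 2.1.** *Let $\Phi$ be a finite family of functions that are bounded above. Then $U=\max_{\varphi\in\Phi}\{P_N\varphi-P(\exp\varphi-1)\}$ satisfies $E\{U\}\le N^{-1}\ln|\Phi|$.*

PROOF. By independence and $1+a\le\exp a$, we have $E\exp(NP_N\varphi)\le\exp(NP(\exp\varphi-1))$. Hence $E\exp(NU)\le|\Phi|$, and Jensen's inequality applies. □

**LEMMA 2.2.** $(P-P_N)h^2\preceq o(1)\|h\|^2+o(u)$.

PROOF. Take $K=\lceil u^{-1/2}\rceil$ and $\eta=u^{1/4}$. Apply Lemma 2.1 to $\varphi=-\eta h'h''$ with $h',h''\in\mathscr H_K$. Since $|\varphi|\le1$, we have $\exp\varphi-1\le\varphi+\varphi^2$, so
$$(P-P_N)h'h''\le\eta P(h'h'')^2+U/\eta.$$
Average over two independent copies of $h_K$. The left side becomes $(P-P_N)h^2$. The first term on the right is at most $\eta P(h^2+1/K)^2\le8\eta\|h\|^2+2u^{5/4}$. By (10), $E\{U\}/\eta\le Cu^{5/4}\ln(1/u)$. □

In the next two lemmas $\xi$ is a function of $(x,e)$, and $\xi_t=\xi(x_t,e_t)$.

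**LEMMA 2.3.** *If $E\{\xi_t^2\mid x_t\}\le s^2$ for all $t$, then*
$$(P_N-P)\xi h\preceq s\sqrt{\frac{2\ln(2M)}N}\qquad\text{and}\qquad(P_N-P)\xi h\preceq\frac12\|h\|^2+\frac{s^2M}{2N}.$$

PROOF. We use Delyon's inequality [3], $\exp(a-a^2/6)\le1+a+a^2/3$. It holds because $\ln(1+a+a^2/3)-a+a^2/6$ vanishes at $0$ and has derivative $a^3/(9+9a+3a^2)$. Lemma 2.1 with $\varphi=\pm\eta\xi f_i-\eta^2\xi^2/6$ then gives
$$\max_i|(P_N-P)\xi f_i|\le\frac\eta6P_N\xi^2+\frac\eta3P\xi^2+\frac U\eta.$$
The right side has mean at most $\eta s^2/2+\ln(2M)/(\eta N)$. Optimizing in $\eta$ and noting that $(P_N-P)\xi g$ has mean zero, we get the first bound.

For the second, let $\{b_j\}$ be an orthonormal basis of the span of the $f_i$. Then
$$(P_N-P)\xi h\le\tfrac12\|h\|^2+\tfrac12\sum_j[(P_N-P)\xi b_j]^2.$$
The sum has at most $M$ terms, each with mean at most $s^2/N$. □

The next lemma replaces $\ln M$ by $\ell$ for multipliers as large as $2T$. Its first step applies Maurey's sampling one level at a time, a device also used by Haviv and Regev [9].

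**LEMMA 2.4.** *Suppose that $|\xi|\le2T$, that $E\{\xi_t^2\mid x_t\}\le\sigma^2+4$ for all $t$, and that $P\xi^2\le v$, where $\sigma^2\le v\le\sigma^2+4$. Then*
$$(P_N-P)\xi h\preceq o(1)\|h\|^2+(\sqrt{2v}+o(1))u.$$

PROOF. Put $\tau=\omega^6$, and note that $P\xi^4\le CT^2$.

*Step 1.* We first show that
$$P_N(|\xi h|-\tau)_+\preceq o(1)\|h\|^2+o(u).\tag{11}$$
Fix $r\in[\tau,4T]$ and let $K=\lceil T^2r^{-4/3}\rceil$, so that $K\le2T^2r^{-4/3}$. By (9) and Chebyshev's inequality, at each point the event $|\xi(h_K-h)|\ge r/3$ has probability at most $36r^{-2/3}\le1/2$. Therefore
$$\mathbf 1\{|\xi h|>r\}\le2E'\mathbf 1\{|\xi h_K|>2r/3\}.$$
Apply Lemma 2.1 to $\varphi=\mathbf 1\{|\xi h'|>2r/3\}$ with $h'\in\mathscr H_K$. It gives $P_N\varphi\le2P\varphi+U$. Since $Ku\ge r^{-4/3}$, (10) yields $E\{U\}\le C\omega u\,r^{-4/3}\ln r$. Moreover, by Markov's inequality and (9),
$$E'P\mathbf 1\{|\xi h_K|>2r/3\}\le\frac{9P\xi^2h^2}{r^2}+\frac{81\,E'P\xi^4(h_K-h)^4}{r^4}\le\frac{C\|h\|^2}{r^2}+\frac{C}{T^2r^{4/3}}.$$
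Combining these bounds,
$$P_N\mathbf 1\{|\xi h|>r\}\preceq Cr^{-2}\|h\|^2+C\omega u\,r^{-4/3}\ln r.$$
Since $|\xi h|\le4T$, integration over $r\in[\tau,4T]$ bounds the left side of (11) by $C\tau^{-1}\|h\|^2+C\omega u\,\tau^{-1/3}\ln\tau$. This proves (11).

*Step 2.* Now take $K=\lceil\omega^{-7}u^{-1}\rceil$ and $\eta=Ku\sqrt{2/v}$. Then $\eta\tau\to0$, and (10) gives $N^{-1}\ln|\mathscr H_K|\le(1+o(1))Ku^2$. For $h'\in\mathscr H_K$ let $\varphi=\eta\min\{\xi h',2\tau\}$. Taylor's formula gives
$$\exp\varphi-1\le\eta\xi h'+\tfrac12\exp(2\eta\tau)\,\eta^2\xi^2h'^2,$$
so by Lemma 2.1
$$(P_N-P)\xi h'\le\frac\eta2\exp(2\eta\tau)P\xi^2h'^2+\frac U\eta+P_N(\xi h'-2\tau)_+.\tag{12}$$
Put $h'=h_K$ and apply $E'$. By (9), $E'P\xi^2h_K^2\le C\|h\|^2+v/K$. Since $(|a|-\tau)_+\le a^4/\tau^3$, we also have
$$E'(\xi h_K-2\tau)_+\le(|\xi h|-\tau)_++\frac{4\xi^4}{K^2\tau^3}.$$
The first term is controlled by (11). The second contributes at most $CT^2K^{-2}\tau^{-3}\le Cu\omega^{-3}$ in expectation. What remains of (12) is $o(1)\|h\|^2$ plus a term with mean at most
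$$(1+o(1))\Bigl(\frac{\eta v}{2K}+\frac{Ku^2}\eta\Bigr)=(1+o(1))\sqrt{2v}\,u.\qquad□$$

PROOF OF THE UPPER BOUNDS IN THEOREMS 1.1 AND 1.3. Let $\tilde y$ be the response used by the method, clipped or not. Put $\xi=\tilde y-g$, $\hat h=\hat f-g$ and
$$\Delta=\|\hat h\|^2+\langle g-f,\hat h\rangle.$$
The optimality of $g$ gives $\langle g-f,\hat h\rangle\ge0$. Hence $\|\hat h\|^2\le\Delta$ and $\|\hat f-f\|^2-\psi^*\le2\Delta$. If $\psi^*=0$, then $\|\hat f-f\|^2=\Delta$.

The optimality of $\hat\lambda$ gives $P_N\hat h^2\le P_N\xi\hat h$. So, with the right side evaluated at $h=\hat h$,
$$\Delta\le(P-P_N)h^2+(P_N-P)\xi h+P(\tilde y-y)h.\tag{13}$$

Consider the SC method on a well-specified problem. Here $\xi=e$ and the last term vanishes. Lemmas 2.2 and 2.3 give $E\{\Delta\}\le(1+o(1))\phi_N(\sigma)+o(u)$. Since $u\le C\phi_N(\sigma)$, this is the upper bound of Theorem 1.1.

For the clipped method, $|\xi|\le2T$ and $|\xi|\le|y-g|$, so Lemma 2.4 applies with $v=\sigma^2+\psi^*$. It remains to bound the bias. Let $b_t(a)$ be the expected change in $a+e_t$ caused by clipping. Then $|b_t(0)|\le\sigma^2/T$, and for $|a|\le1$
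$$|b_t(a)-b_t(0)|\le\Pr\{|e_t|>T-1\}\le4\sigma^2/T^2.$$
Since $e_t$ is independent of $x_t$,
$$P(\tilde y-y)h\le\frac{\sigma^2\|h\|}T+\frac{8\sigma^2}{T^2}\le C\omega^{-1/2}(\|h\|^2+u).$$
Now (13) gives $E\{\Delta\}\le(\sqrt{2v}+o(1))u$, which implies both upper bounds of Theorem 1.3. □

## 3. Lower bound for arbitrary methods

The following proposition completes the proof of Theorem 1.3. It uses the familiar prior with rare spikes (cf. [5]).

**PROPOSITION 3.1.** *Let $\mu$ be uniform on $\{-1,1\}^M$, let the $f_i$ be the coordinates, and let $e_t\sim\mathscr N(0,\sigma^2)$. Every estimator has $E\|\hat f-f\|^2\ge(1-o(1))\delta_N$ for some convex combination $f$ of the $f_i$.*

PROOF. Fix $\varepsilon\in(0,1)$ and let $K=\lceil((1-\varepsilon)\delta_N)^{-1}\rceil$, so that $K\le\sqrt N$. Form $K$ disjoint blocks of $b=\lfloor M/K\rfloor\ge\lfloor\exp\ell\rfloor$ indices each. Choose one index uniformly and independently from each block, and let $f$ be the average of the chosen functions.

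Fix a block and the choices in all other blocks. Let $Q_j$ be the law of the sample when $j$ is chosen in this block, and let $Q_0$ be the law when the term of this block is omitted. Under $Q_j$, the variable $\ln(dQ_j/dQ_0)$ has law $\mathscr N(I/2,I)$ with $I=N/(K\sigma)^2\le2(1-\varepsilon)^2\ell$. It therefore exceeds $(1-\varepsilon)\ell$ with probability $o(1)$. For any guess $\hat\jmath$,
$$\frac1b\sum_jQ_j\{\hat\jmath=j\}\le o(1)+\frac{\exp((1-\varepsilon)\ell)}b\sum_jQ_0\{\hat\jmath=j\}=o(1).$$

Let $\pi_j$ be the posterior probability that $j$ was chosen. Drawing $\hat\jmath$ from the posterior shows that $E\sum_j\pi_j^2=o(1)$, the sum being over the block. The $f_i$ are orthonormal, so the block contributes $K^{-2}(1-E\sum_j\pi_j^2)$ to the Bayes risk. The total is $(1-o(1))/K=(1-\varepsilon-o(1))\delta_N$, and $\varepsilon$ is arbitrary. □

## 4. A polytope with few vertices that contains long sparse vectors

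MOTIVATION. Let $\mu$ be uniform on $m$ points, and suppose that the variance of the errors comes from a few gross errors. The vector of errors averaged at each point is then sparse, with Euclidean length about $\sigma m/\sqrt N$. Least squares reproduces this vector whenever it lies in the hull of the functions $\pm f_i$. To force the risk $\phi_N(\sigma)$, the hull must contain sparse vectors of length $\sqrt{2\ln M}$, even when $M$ is only slightly larger than $m$.

This cannot be obtained from an inscribed ball. By the volume bound of Carl and Pajor [2], a ball inside the hull of $2M$ points of $[-1,1]^m$ has radius $O(\sqrt{1+\ln(M/m)})$. Sparse vectors, however, can be much longer.

**THEOREM 4.1.** *Let $0<\varepsilon<1$. For all large $M$ and every $m\le(1-\varepsilon)M$ there are $f_1,\dots,f_M\in[-1,1]^m$ such that $\operatorname{conv}\{\pm f_i\}$ contains every $z\in\mathbf R^m$ with*
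$$|\operatorname{supp}z|\le M^{\varepsilon/80},\qquad|z|_\infty\le\varepsilon/4,\qquad|z|_2^2\le2(1-\varepsilon)\ln M.\tag{14}$$

COMMENT. The factor $2$ is best possible. If all sign changes $z'$ of $z$ lie in the hull, then $|z|_2^2\le\max_i|\langle f_i,z'\rangle|$ for each of them, with the Euclidean inner product. Averaging over the signs gives $|z|_2^2\le2\ln(2M)$.

### 4.1. The idea

We map the $m$ coordinates into a much smaller set, in $q$ different ways. In the small space, $M^{1-O(\varepsilon)}$ sign vectors suffice to represent the image of $z$. Pulling these representations back and averaging them gives $z$, plus an error caused by collisions. This error may have a large Euclidean norm. However, it is a combination of $m$ fixed vectors with very small entries. After rescaling, those vectors can join the system and cancel the error at negligible cost in $\ell_1$-norm.

The maps are evaluations of polynomials over a finite field, as in DeVore's matrices [4]. The small space is handled by the next lemma, a version of known results on random sign polytopes [6, 7] with the constants that we need.

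**LEMMA 4.1.** *Let $0<\alpha\le1/2$, $R>0$ and $a=(1+\alpha^2)R/2+5\sqrt R$. There are $n=\lceil25(q+1)^2\exp a\rceil$ points of $\{-1,1\}^q$ whose convex hull contains every $\zeta\in\mathbf R^q$ with $|\zeta|_\infty\le\alpha$ and $|\zeta|_2^2\le R$.*

PROOF. Fix such a $\zeta$. Let $\theta\in\{-1,1\}^q$ have the product law $Q$ with mean $\zeta$. The logarithm of the density of $Q$ with respect to the uniform law is $S=\sum_j\ln(1+\zeta_j\theta_j)$. We have
$$E_QS=\sum_j\sum_{p\ge1}\frac{\zeta_j^{2p}}{2p(2p-1)}\le\frac{(1+\alpha^2)R}2,\qquad\operatorname{Var}_QS=\sum_j(1-\zeta_j^2)\operatorname{artanh}^2\zeta_j\le R.$$
Hence $Q\{S>a\}\le1/25$.

For $w\ne0$ let $X=\sum_jw_j(\theta_j-\zeta_j)$. The kurtosis of $\theta_j$ is $(1+3\zeta_j^2)/(1-\zeta_j^2)\le3$, so $E_QX^4\le3(E_QX^2)^2$. By Hölder's inequality and $E_QX=0$,
$$(E_QX^2/3)^{1/2}\le E_Q|X|=2E_QX_+\le2\,(E_QX^2)^{1/2}Q\{X\ge0\}^{1/2}.$$
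Thus $Q\{X\ge0\}\ge1/12$. It follows that every closed half-space containing $\zeta$ has uniform measure at least $\exp(-a)(1/12-1/25)\ge\exp(-a)/24$.

By Sauer's lemma, half-spaces cut out at most $2^{(q+1)^2}$ subsets of $\{-1,1\}^q$. With positive probability, therefore, $n$ independent uniform points meet every such subset of measure at least $\exp(-a)/24$. No admissible $\zeta$ can be strictly separated from these points. □

### 4.2. The construction

PROOF OF THEOREM 4.1. Choose a prime $q\in[M^{\varepsilon/20},2M^{\varepsilon/20}]$ and put $D=\lceil20/\varepsilon\rceil$. Since $q^D\ge m$, we can label the $m$ coordinates by distinct polynomials $x$ over $\mathbf F_q$ of degree less than $D$. Let
$$W(x,x')=\frac1q\bigl|\{j\in\mathbf F_q:x(j)=x'(j)\}\bigr|.$$
Then $W(x,x)=1$, and $0\le W(x,x')\le D/q$ for $x\ne x'$.

Apply Lemma 4.1 with $\alpha=\varepsilon/2$ and $R=(2-\varepsilon)\ln M$. Regard the resulting points as functions $\theta^1,\dots,\theta^n$ on $\mathbf F_q$. Since $(1+\varepsilon^2/4)(1-\varepsilon/2)\le1-\varepsilon/4$, we have $\exp a\le M^{1-\varepsilon/5}$ for large $M$. Our system consists of three kinds of functions of $x'$:

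(a) $\theta^i(x'(j))$, for $i\le n$ and $j\in\mathbf F_q$;

(b) $\mathbf 1\{x'(j)=c\}$, for $j,c\in\mathbf F_q$;

(c) $(q/D)\,[\mathbf 1\{x'=x\}-W(x,x')]$, one for each coordinate $x$.

All of them are bounded by $1$. Their number is $qn+q^2+m\le m+O(M^{1-\varepsilon/20})$, which is at most $M$. We pad the system with zeros. Let $\|\cdot\|_*$ be the gauge of $\operatorname{conv}\{\pm f_i\}$.

Suppose that $z$ has $k\le M^{\varepsilon/80}$ nonzero entries, $|z|_\infty\le\alpha$ and $|z|_2^2\le R$. Put $z_j(x')=\sum_xz(x)\mathbf 1\{x(j)=x'(j)\}$. Then
$$z(x')=\frac1q\sum_jz_j(x')+\sum_xz(x)\bigl[\mathbf 1\{x'=x\}-W(x,x')\bigr].\tag{15}$$
By (c), the last sum has gauge at most $Dk/q$.

For all but at most $Dk^2$ values of $j$, the map $x\mapsto x(j)$ is injective on the support of $z$. For such $j$ we have $z_j(x')=\zeta(x'(j))$, where $\zeta\in\mathbf R^q$ has the same nonzero entries as $z$. Lemma 4.1 and (a) then give $\|z_j\|_*\le1$. For the remaining $j$, (b) gives $\|z_j\|_*\le k$. Thus
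$$\|z\|_*\le1+2Dk^3/q\le1+2DM^{-\varepsilon/80}\le1+\varepsilon/5.$$

Finally, if $z$ satisfies (14), then this bound applies to $(1+\varepsilon/5)z$. Hence $\|z\|_*\le1$. □

## 5. Lower bounds for the stochastic counterpart approach

If $\ln M>\ln^2N$, then $\ell\sim\ln M$ and $\phi_N(\sigma)\sim\delta_N$. In that case the lower bounds of Theorems 1.1 and 1.2 follow from Proposition 3.1. For the rest of this section we therefore assume that
$$\ln M\le\ln^2N,\qquad(\ln N)^{-1/2}\le s\le\sigma,\tag{16}$$
and we put $k=\lceil\ln^3N\rceil$ and $B=s\sqrt{N/k}$. The errors will have variance $s^2$. Theorems 1.1 and 1.2 use $s=\sigma$, and smaller values are needed in Section 6. We write $n_x$ for the number of observations at $x$, and $\bar y_x$ for the average of their responses.

### 5.1. Least squares

PROOF OF THE LOWER BOUND IN THEOREM 1.1. Fix $\varepsilon\in(0,1)$ and let
$$m=\bigl\lfloor(1-\varepsilon)\min\{M,\ \sqrt{2N\ln M}/s\}\bigr\rfloor=N^{1/2+o(1)}.$$
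Let $\mu$ be uniform on $m$ points, and take the system of Theorem 4.1. Let $\Lambda$ be the $\ell_1$-ball and $f=0$. Each error equals $\pm B$ with probability $k/(2N)$ for each sign, and is zero otherwise.

With probability tending to one, the following three statements hold:

- $n_x=(1+o(1))N/m$ uniformly in $x$, by Chernoff's bound.
- There are $(1+o(1))k$ nonzero errors.
- They occur at distinct points, because $k^2/m\to0$.

On this event the vector $z=(\bar y_x)$ has $(1+o(1))k$ nonzero entries, each of modulus $(1+o(1))sm/\sqrt{Nk}=o(1)$. Consequently
$$|z|_2^2=(1+o(1))\frac{s^2m^2}N\le(1+o(1))\,2(1-\varepsilon)^2\ln M.$$
So $z$ satisfies (14), and $z=f_\lambda$ for some $\lambda\in\Lambda$.

But $z$ is the unique minimizer of the empirical risk among all functions on the $m$ points. Every solution of (3) therefore gives $\hat f=z$, and
$$\|\hat f-f\|^2=\frac{|z|_2^2}m=(1+o(1))\frac{s^2m}N=(1-\varepsilon+o(1))\phi_N(s).\tag{17}$$
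Take $s=\sigma$ and let $\varepsilon\to0$. □

### 5.2. Quadratic methods

The same polytope allows the regression function itself to consist of spikes. The sums (6) cannot tell such a spike from a gross error. Theorem 1.2 is the case $s=\sigma$ of the next proposition.

**PROPOSITION 5.1.** *Assume (16), and let $\Lambda$ be the $\ell_1$-ball or the standard simplex. Let each error be $\mathscr N(0,B^2)$ with probability $k/N$ and zero otherwise. There are $\mu$ and $f_1,\dots,f_M$ such that every quadratic method has risk at least $\kappa\phi_N(s)$ at some $f=f_\lambda$ with $\lambda\in\Lambda$.*

PROOF. *Step 1: the problem.* Put
$$m=\bigl\lfloor\tfrac15\min\{M,\sqrt{N\ln M}/s\}\bigr\rfloor,\qquad\bar n=\frac N{2m},\qquad a=\frac B{\bar n},\qquad p=\frac k{2m}.$$
Let $\mu$ give mass $1/2$ to the point $0$ and mass $1/(2m)$ to each of $1,\dots,m$. Apply Theorem 4.1 with $\varepsilon=1/2$ and $\lfloor M/2\rfloor$ functions, and extend these functions by zero at the point $0$. Add their negatives, and the zero function if $M$ is odd. Both choices of $\Lambda$ then give the same hull.

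Draw $f$ at random as follows. Set $f(0)=0$. Independently for each $x\ge1$, let $f(x)$ be uniform on $[-a,a]$ with probability $p$, and zero otherwise. Except with probability $\exp(-k/6)$, there are at most $k$ nonzero values. Also
$$ka^2=4s^2m^2/N\le\tfrac4{25}\ln M,$$
and in particular $a\to0$. So $f$ lies in the hull outside the exceptional event.

We may assume $|\hat f|\le1$. The exceptional event then contributes at most $4\exp(-k/6)=o(\phi_N(s))$ to the Bayes risk. It suffices to bound the Bayes risk under the whole prior.

*Step 2: reduction to one point.* With probability tending to one, $n_0\ge N/3$ and $\bar n/2\le n_x\le2\bar n$ for all $x\ge1$. Fix such a design. The sums (6) are then functions of $\bar y_1,\dots,\bar y_m$ and $\sum_ty_t^2$.

Fix $x\ge1$. Condition on the randomization of the method, and on the values of $f$ and the errors at all points other than $x$ and $0$. The estimate $\hat f(x)$ is now a function of
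$$w=\bar y_x\qquad\text{and}\qquad V=V_x+V_0,$$
where $V_x$ and $V_0$ are the sums of the squared responses at $x$ and at $0$. The variable $V_0$ is independent of everything at $x$. It has the law of $B^2\chi^2_J$, where $J$ is binomial with parameters $n_0$ and $k/N$.

*Step 3: two explanations of the same data.* Note that $n_xk/N\le2p\to0$. Consider two disjoint events.

On the first, $f(x)\ne0$ and all errors at $x$ vanish. This has probability at least $p/2$. Here $f(x)=w$, the variable $w$ is uniform on $[-a,a]$, and $V_x=n_xw^2$.

On the second, $f(x)=0$ and exactly one error at $x$ is nonzero. This has probability at least $p/4$. Here $w$ is centered Gaussian with standard deviation $B/n_x\in[a/2,2a]$, and $V_x=n_x^2w^2$.

Restricted to either event, the distribution of $w$ has density at least $\kappa_1p/a$ on $[-a,a]$. For $|w|\le a$, both values of $V_x$ lie in $[0,4B^2]$.

The density of $\chi^2_J$ is unimodal with maximum $O(J^{-1/2})$. A shift by at most $4$ therefore changes its law by $O(J^{-1/2})$ in total variation. Since $J\ge k/4$ with probability tending to one, the two conditional laws of $V$ given $w$ differ by $o(1)$ in total variation, uniformly over $|w|\le a$.

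*Step 4: the risk.* For every real $c$ we have $(c-w)^2+c^2\ge w^2/2$. Integrating over the common part of the two laws gives
$$E(\hat f(x)-f(x))^2\ge(1-o(1))\frac{\kappa_1p}a\int_{-a}^a\frac{w^2}2\,dw\ge\kappa_2pa^2.$$
Summing over $x$ with the weights $1/(2m)$ and averaging over the design, we find that the Bayes risk is at least $\kappa_3pa^2=2\kappa_3s^2m/N\ge\kappa_4\phi_N(s)$. □

## 6. Application: the moment condition for least squares

PROOF OF THEOREM 1.4. *Step 1: upper bounds.* Write $e=e'+e''$ with $e'=e\,\mathbf 1\{|e|\le T\}$. By (8),
$$E\{(e_t'')^2\}\le s_N^2:=A/\ln^\beta(1+T).$$
In (13) we have $\xi=e'+e''$, and the last term vanishes. Apply Lemma 2.4 to $e'$, Lemma 2.3 to $e''$, and Lemma 2.2. The risk of the SC method is then at most each of
$$(1+o(1))\Bigl(\delta_N+s_N\sqrt{\frac{2\ln(2M)}N}\Bigr)\qquad\text{and}\qquad(1+o(1))\Bigl(2\delta_N+\frac{s_N^2M}N\Bigr).\tag{18}$$

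Suppose $\beta\ge1$. Since $\ln M\le2\ell+\ln(1/u)$ and $\ln T\ge\frac12\ln(1/u)$, we have $s_N^2\ln(2M)=o(\ell)$. Together with Proposition 3.1, this proves (i).

Suppose $\beta<1$. If $\ln M\le\ln^2N$, then $s_N^2\le C(\ln N)^{-\beta}$, and (18) gives the upper bound in (ii). Otherwise $\phi_N(\sigma)\sim\delta_N$, and Theorem 1.1 gives it.

*Step 2: the lower bound in* (ii). Proposition 3.1 supplies the term $\delta_N$, which is enough when $\ln M>\ln^2N$. In the other case, the errors of Proposition 5.1 satisfy $E\{e^2\ln^\beta(1+|e|)\}\le Cs^2\ln^\beta N$. They are therefore admissible for $s=c(\ln N)^{-\beta/2}$ with a small constant $c$. That proposition supplies the second term.

*Step 3: a fixed error law.* Choose $\gamma\in(\beta,1)$ and a large integer $N_1$. Put
$$N_{j+1}=N_j^3,\qquad k_j=\lceil\ln^3N_j\rceil,\qquad s_j^2=(\ln N_j)^{-\gamma},\qquad B_j=s_j\sqrt{N_j/k_j}.$$
Give each of the points $\pm B_j$ the mass $k_j/(2N_j)$, and put the remaining mass at zero. The moments in (2) and (8) are at most $\sum_j(\ln N_j)^{\beta-\gamma}$. So this law is admissible when $N_1$ is large.

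For $N=N_j$, take the problem of Section 5.1 with $s=s_j$ and $\varepsilon=1/2$, but with errors drawn from this law. With probability tending to one, no error exceeds $B_j$ in modulus. In that case $e=e'+e''$ on the sample, where now
$$e''=e\,\mathbf 1\{|e|=B_j\},\qquad e'=e\,\mathbf 1\{|e|<B_j\},\qquad|e'|\le N^{1/6}\le T.$$

Let $z$ be the vector of the averages of $e''$ at the $m$ points. As in Section 5.1, with probability tending to one $z$ lies in the hull and
$$\|z\|^2=(\tfrac12+o(1))\phi_N(s_j)\asymp(\ln N)^{(1-\gamma)/2}N^{-1/2}.$$
We have $P_Ne''h=P_Nzh$ for every function $h$. The optimality of $\hat f$, tested against $z$, therefore gives
$$P_N(\hat f-z)^2\le P_Ne'(\hat f-z).$$

With probability tending to one, the left side is at least $\frac12\|\hat f-z\|^2$, because all $n_x\sim N/m$. On the right, $(\hat f-z)/2\in\mathscr H$, and $Pe'h=0$ for all $h$ by symmetry. Lemma 2.4 and Markov's inequality thus give $\|\hat f-z\|^2=O(u)$ in probability.

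Since $u\asymp\sqrt{\ln\ln N/N}=o(\phi_N(s_j))$, it follows that $\|\hat f\|^2\ge\phi_N(s_j)/4$ with probability tending to one. Finally, $\phi_N(s_j)/\delta_N\to\infty$, which proves (iii). □
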